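\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cl}{Corollary}
\theoremstyle{definition}
\newtheorem{nt}{Note}
\newtheorem{rmk}{Remark}
\newtheorem*{ntn}{Notation}
\newcommand{\R}{\mathbb R}
\newcommand{\NN}{\mathcal N}

\title{Optimal Sizes of Deep Learning for Forests and Haar Wavelets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a ReLU network must be to imitate a Haar wavelet function or a decision forest. Fix the dimension $n\ge2$ and consider linear combinations of $m$ indicator functions of arbitrary, possibly overlapping, hyperrectangles. The least width at which all of them can be approximated with arbitrary precision is infinite for one hidden layer, lies between $nm$ and $2nm$ for two, and has order $\lceil\sqrt{m/L}\rceil$ for every number $L\ge3$ of hidden layers. Hence three hidden layers with $O(\sqrt m)$ units handle every $m$-term Haar expansion and every axis-parallel forest with $m$ leaves. With four hidden layers of this size, every continuous function is approximated uniformly as well as by its best $m$ hyperrectangles. For oblique trees with $m\ge n$ splits and height at most $m^{1/2-\varepsilon}$, bounded depth and width $O(\sqrt{nm})$ suffice, which is optimal in both $n$ and $m$. The main constructions carry over to sigmoid units.
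\end{abstract}

\section{Introduction}

One way to understand a neural network is to show that it can do the work of a simpler model. Huang \cite{H} did this for two models. He converted decision trees and forests on $\R^n$ into ReLU networks, spending $2n$ units on each split (his Lemma 3 and Theorem 4). He also approximated a Haar wavelet function with $m$ hyperrectangle domains, to arbitrary precision, by $2n$ hidden layers of width $mn$, and deduced an approximation theorem for continuous functions (his Lemma 4 and Theorem 5). We ask what depth and width these tasks really require.

Three kinds of earlier results bear on the question. The first kind converts a forest into a network with two hidden layers and a linear number of units \cite{Se,BSW,KA}. We know of no smaller bound for general forests. The second kind concerns depth alone: one hidden layer is inadequate for the indicator of a box \cite{CLM,Ku}, while two hidden layers of threshold units represent every piecewise constant function on a polyhedral partition \cite{KCB,HX}.

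The third kind shows that $W$ units per layer can store about $W^2$ numbers. This is known for the labels of a finite data set \cite{YSJ}, for univariate splines with free knots \cite{DDFHP,SYZ1}, and, with three hidden layers, for piecewise constant functions on a uniform grid \cite{SYZ1}. Together with bit extraction, it leads to optimal or nearly optimal rates on smoothness classes \cite{SYZ2,Y,N}. These results do not cover $m$ freely placed boxes in several variables, which may cut space into about $m^n$ regions.

Our main result (Theorem \ref{t:main}) settles that case. Let $W_L(m)$ be the least width at which $L$ hidden layers approximate every combination of $m$ boxes with arbitrary precision. For fixed $n\ge2$,
\[
W_1(m)=\infty,\qquad nm\le W_2(m)\le 2nm,\qquad W_L(m)\asymp\big\lceil\sqrt{m/L}\,\big\rceil\quad(L\ge3).
\]
So the depth $2n$ in \cite{H} can be replaced by $3$ and, at the same time, the width $mn$ by $O(\sqrt m)$. Two hidden layers cannot reach this width, and no architecture has fewer units in order of magnitude.

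After some preliminaries (Section 2), we describe how different regions can share the same units, and what limits such sharing (Section 3). We apply this to oblique trees and forests (Section 4), and then to Haar wavelets and continuous functions (Section 5). Sigmoid units are treated last (Section 6).

\section{Preliminaries}

\subsection{Networks, forests and box functions}

\begin{ntn}
Put $\sigma(t)=\max(t,0)$. The class $\NN(L,W)$ consists of the functions computed by layered networks with at most $L$ hidden layers, at most $W$ ReLUs in each, and an affine output. The weights are arbitrary real numbers. The bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise. For vectors, $x>y$ means $x_j>y_j$ for all $j$.
\end{ntn}

A \emph{box} is a product of $n$ bounded intervals. An \emph{$m$-box function} is a real linear combination of the indicators of at most $m$ boxes, which may overlap. Its \emph{walls} are the hyperplanes $x_j=c$, where $c$ is an endpoint of the $j$th interval of one of the boxes.

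A \emph{tree} is a finite binary tree with a real value at each leaf and a nonconstant affine function, called a \emph{split}, at each internal node. A point descends from the root according to the signs of the splits and receives the value of the leaf it reaches. The \emph{height} is the largest number of splits on a path. A \emph{forest} is a sum of trees, and its \emph{walls} are the zero sets of its splits. It is \emph{axis-parallel} if each split involves only one coordinate. General splits, as in \cite{H}, are called \emph{oblique}.

\begin{nt}
Each $n$-dimensional Haar wavelet, isotropic or of tensor-product type, is a $2^n$-box function. On a cube, an axis-parallel forest with $m$ leaves is an $m$-box function.
\end{nt}

\begin{nt}
A class \emph{realizes} $f$ if, for every compact set $K$ disjoint from the walls, some member equals $f$ on $K$. This covers every finite data set off the walls, as in \cite{H}, with a network size independent of the data.
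\end{nt}

\begin{nt}
A class \emph{approximates} $f$ if $f$ lies in its closure in $L^1([0,1]^n)$. If $\NN(L,W)$ realizes a forest and $W\ge2$, then $\NN(L+1,W)$ approximates it, since two more units can truncate the output.
\end{nt}

\subsection{Mechanisms of a hidden layer}

We describe networks by \emph{programs}. A program is a sequence of rounds, and each round performs some of the following operations:
\[
\text{copy: } t\mapsto t,\qquad
\text{step: } t\mapsto[t>0],\qquad
\text{gate: } (v,y)\mapsto v\,[y=0]\quad(y\text{ an integer}).
\]
The arguments are affine functions of the results of the preceding round, or of the input in the first round. The output is an affine function of the results of the last round. The \emph{size} is the largest number of operations in one round.

\begin{lem}\label{l:ops}
Given a program with $L$ rounds and size $w$, and numbers $\eta,V>0$, there is a network in $\NN(L,4w)$ that agrees with the program at every input for which no step has its argument in $(0,\eta)$ and every gate has $|v|\le V$. At all inputs, the network copies exactly, its steps lie in $[0,1]$, and its gates have modulus at most $2|v|$.
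\end{lem}

\begin{proof}
Use $\sigma(t)-\sigma(-t)$ for a copy and $\sigma(t/\eta)-\sigma(t/\eta-1)$ for a step. Put
\[
u(v,y)=\sigma\big(v+V(2y+1)\big)-\sigma\big(V(2y+1)\big).
\]
Always $|u|\le|v|$. If $|v|\le V$, then $u=v$ for $y\ge0$ and $u=0$ for $y\le-1$. Use $u(v,y)-u(v,y-1)$ for a gate.
\end{proof}

\begin{nt}\label{n:decode}
Let $c_1\le\dots\le c_r$ and $s=\#\{i:t>c_i\}$. A round \emph{decodes} $s$ if it performs the $r$ steps $[t>c_i]$. Every function of $s$ is then available to the next round at no cost, because
\[
F(s)=F(0)+\sum_{i=1}^r\big(F(i)-F(i-1)\big)[t>c_i].
\]
Storing data in the weights between two layers is also the source of the square roots in \cite{YSJ,DDFHP,SYZ1}.
\end{nt}

\subsection{Merging of partly correct networks}

\begin{lem}\label{l:merge}
Let $g_0,\dots,g_n$ and $\chi_0,\dots,\chi_n$ be affine functions of one hidden layer, and let $f$ be bounded on a set $K$. Suppose that on $K$ we have $\chi_i\ge0$, $\sum_i\chi_i\ge1$, and $|g_i-f|\le\varepsilon$ wherever $\chi_i>0$. Then one more hidden layer of $2n+2$ units gives an output $\phi$ with $|\phi-f|\le\varepsilon$ on $K$.
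\end{lem}

\begin{proof}
Take $V>\sup_K|f|+\varepsilon$, put $a_i=-V+2V\sum_{l<i}\chi_l$ for $0\le i\le n+1$, and let
\[
\phi=-V+\sum_{i=0}^n\big(\sigma(g_i-a_i)-\sigma(g_i-a_{i+1})\big).
\]
The $i$th term is nondecreasing in $g_i$ and vanishes if $\chi_i=0$. So $\phi$ lies between the values obtained by replacing all $g_i$ by $f-\varepsilon$ and by $f+\varepsilon$. These sums telescope. Since $a_0=-V$ and $a_{n+1}\ge V$, the two values are $f-\varepsilon$ and $f+\varepsilon$.
\end{proof}

\section{Basic properties of unit sharing via deep learning}

In \cite{H} every region has its own units. We instead locate the input roughly, and then load into a common set of units the data relevant to that location.

\subsection{The case of forests}

Forests of different shapes seem to need different wiring. The Euler tour of a tree \cite{TV} removes this difficulty.

\begin{lem}\label{l:select}
Let $F_1,\dots,F_S$ be forests on $\R^n$ with at most $k$ splits each. Consider inputs $(x,e)$ such that $e\in\{0,1\}^S$ has at most one nonzero entry, and $x$ is off the walls of $F_s$ if $e_s=1$. Then $\sum_se_sF_s(x)$ is computed by a program with three rounds and size at most $(n+1)S+8k+2$. The argument of each step is $0$ or, up to sign, the value at $x$ of a split of the selected forest.
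\end{lem}

\begin{proof}
First fix one forest. To each edge attach a function $\gamma$, equal to plus or minus the split above it, with $\gamma(x)>0$ exactly when that split sends $x$ along the other edge. In that case call the edge \emph{wrong}.

Walk around the trees one after another, traversing each edge once downward and once upward. This takes at most $4k$ moves. Add one idle move at the start, and others at the end, to get exactly $J=4k+1$ moves. Let $(\alpha_r,\beta_r)$ be $(\gamma,0)$, $(0,\gamma)$ or $(0,0)$ according as move $r$ is downward, upward or idle. Then
\[
c_r(x)=\sum_{i\le r}\big([\alpha_i(x)>0]-[\beta_i(x)>0]\big)
\]
counts the wrong edges between the current root and the position after move $r$. Let $v_r$ be the leaf value if move $r$ enters a leaf, let $v_1$ be the sum of the trees without splits, and let $v_r=0$ otherwise. The forest equals
\[
\sum_{r=1}^Jv_r\,[c_r(x)=0].
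\]
The form of this expression does not depend on the forest.

Give these data an extra index $s$. Round 1 computes all $e_sx_j$ by the gates $(x_j,1-e_s)$, and copies $e$. The sums $\sum_se_s\alpha_{s,r}(x)$ and $\sum_se_s\beta_{s,r}(x)$ are affine in its results. Round 2 applies steps to these $2J$ sums and copies $e$. Round 3 applies the $J$ gates $(\sum_se_sv_{s,r},\,c_r)$, with $c_r$ formed from the steps of round 2.
\end{proof}

\subsection{The case of a grid}

The next lemma is the core of the main theorem. Its digit decomposition is that of multilevel range searching \cite{BM}, and its hash function is the tabulation scheme of \cite{CW}. The task is to carry out the whole search in two rounds without losing a factor that grows with $q$.

\begin{lem}\label{l:grid}
Let $B\ge2$ be an integer and $q=B^{2n}$. For $1\le i\le q^2$ let $u_i\in\{0,\dots,q-1\}^n$ and $v_i\in\R$. Suppose a round has decoded each coordinate of $s\in\{0,\dots,q-1\}^n$. Then
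\[
G(s)=\sum_{i=1}^{q^2}v_i\,[s>u_i]
\]
can be computed in two more rounds of size at most $2(2n)^{n+1}q$. All their steps have integer arguments. The result is a sum of gates, whose first arguments are affine functions of steps.
\end{lem}

\begin{proof}
\emph{Reduction to tables.} Write numbers below $q$ with $2n$ digits in base $B$. For $\ell\in\{0,\dots,2n-1\}^n$ define a prefix vector $a(s)$ and a digit vector $d(s)$ by
\[
a_j(s)=\lfloor s_j/B^{\ell_j+1}\rfloor,\qquad d_j(s)=\lfloor s_j/B^{\ell_j}\rfloor\bmod B.
\]
Two distinct numbers are ordered by the highest digit in which they differ. Hence $G=\sum_\ell G_\ell$, where
\[
G_\ell(s)=\sum_iv_i\,[a(s)=a(u_i)]\,[d(s)>d(u_i)].
\]
Fix $\ell$, and encode a prefix vector by the integer $\kappa(a)=\sum_ja_jq^{j-1}<q^n$. There are $D=B^n=\sqrt q$ possible digit vectors $\delta$. For each of them form a table $T_\delta$. Its keys are the numbers $\kappa(a(u_i))$ with $d(u_i)=\delta$, and the value of a key is the sum of the corresponding $v_i$. Put $T_\delta(z)=0$ if the integer $z$ is not a key. If $T_\delta$ has $m_\delta$ distinct keys, then $\sum_\delta m_\delta\le q^2$. Moreover
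\[
G_\ell(s)=\sum_\delta T_\delta(z_\delta),\qquad
z_\delta=\kappa(a(s))+q^n\,\#\{j:d_j(s)\le\delta_j\}.
\]
Each $z_\delta$ is a sum of functions of single coordinates of $s$, so it is available by Note \ref{n:decode}.

\emph{Reading a table.} Suppose the keys of a table are distributed among buckets with at most $c$ keys each. Suppose also that a round copies $z$ and decodes a number specifying a bucket, and that this is the bucket of $z$ whenever $z$ is a key. Then $c$ gates in the next round read the table at $z$. Indeed, the $r$th key $\kappa_r$ of the specified bucket and its value $\nu_r$ are functions of the decoded number, with both set to $0$ if there is no $r$th key. The answer is $\sum_{r\le c}\nu_r[z-\kappa_r=0]$.

\emph{Common buckets for all tables.} Choose numbers $h_j(t)$, for $1\le j\le n$ and $0\le t<q$, independently and uniformly in $\{0,\dots,q-1\}$. Put $b(a)=\sum_jh_j(a_j)$, and assign the key $\kappa(a)$ to the bucket $b(a)\bmod q$. Two distinct prefix vectors differ in some coordinate, so their buckets are independent and uniform.

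The number $X$ of keys of a nonempty table $T_\delta$ in a given bucket therefore has mean $\mu=m_\delta/q$ and variance at most $\mu$. Keep at most $c_\delta=\lceil2\mu\rceil$ of these keys and set the others aside. Since
\[
\max(X-2\mu,0)\le\frac{(X-\mu)^2}{4\mu},
\]
the expected number set aside is at most $1/4$ for each table and bucket. We may thus fix the $h_j$ so that the numbers $m_\delta'$ of keys set aside satisfy $\sum_\delta m'_\delta\le Dq/4$.

The integer $b(a(s))\in[0,nq)$ is also a sum of functions of single coordinates. In the first round, decode it and copy all $z_\delta$. This one decoding serves all the tables, because $z_\delta$ can be a key only if it equals $\kappa(a(s))$. In the second round, the keys that were kept are read by $\sum_\delta c_\delta\le2q+D\le3q$ gates.

\emph{The keys set aside.} Let $r_\delta=\lceil\sqrt{m'_\delta}\,\rceil$. Sort the keys set aside from $T_\delta$, and cut them into at most $r_\delta$ buckets of at most $r_\delta$ consecutive keys. At most $r_\delta$ steps on $z_\delta$ decode the bucket, and $r_\delta$ gates read it. By the Cauchy--Schwarz inequality and $q\ge4$,
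\[
\sum_\delta r_\delta\le D+\sqrt{D\cdot Dq/4}=\sqrt q+q/2\le q.
\]

For each $\ell$ we have used at most $(n+2)q$ operations in the first round and $4q$ in the second. Both numbers are at most $4nq$, and there are $(2n)^n$ choices of $\ell$.
\end{proof}

\subsection{Limits of sharing}

The first obstruction is a count of parameters, in the manner of \cite{GJ}. We use Warren's bound \cite{W} in the form given there: $k\ge P$ real polynomials of degree at most $r$ in $P$ variables take at most $(8erk/P)^P$ sign vectors in $\{-1,0,1\}^k$.

\begin{lem}\label{l:count}
Let $\mathcal F$ be a family of $\{0,1\}$-valued trees or box functions. Suppose that for every $N$ there are a set $X\subset(0,1)^n$ of $O(N)$ points and $N^d$ members of $\mathcal F$ whose walls avoid $X$ and whose restrictions to $X$ are distinct. If a feedforward ReLU architecture with $P$ parameters realizes or approximates every member of $\mathcal F$, then $P\ge d$.
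\end{lem}

\begin{proof}
Thresholding the output at $1/2$ gives $N^d$ labelings of $X$. This is immediate in the case of realization. In the case of approximation, choose for each of the $N^d$ functions a sequence of networks converging to it almost everywhere. Then translate $X$ slightly, so that the labels stay the same and all the sequences converge on $X$.

Let there be $U$ units. Fix a point of $X$ and one of the $2^U$ activation patterns. The inputs of the units, and the output minus $1/2$, are then polynomials of degree at most $U+1$ in the parameters. The signs of all these $2^U(U+1)|X|$ polynomials determine the true activation patterns, unit by unit, and hence the labeling. So $N^d=O(N^P)$ as $N\to\infty$.
\end{proof}

For $\NN(L,W)$ the number of parameters satisfies
\begin{equation}\label{e:P}
P\le(n+1)W+(L-1)(W^2+W)+W+1\le nW+3LW^2.
\end{equation}

The second obstruction is that one hidden layer cannot form a corner. Qualitative results of this kind go back to \cite{CLM}. We need a quantitative one, and use the Radon transform viewpoint of \cite{OWSS}.

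\begin{lem}\label{l:corner}
There is an absolute constant $c>0$ such that every $g\in\NN(1,M)$ on $\R^2$, $M\ge1$, satisfies
\[
\int_{|y|<1}\big|g(y)-[y>0]\big|\,dy\ge cM^{-4}.
\]
\end{lem}

\begin{proof}
Each nonconstant unit bends along a line. Choose an open interval $(u_0,u_0+\gamma)\subset(1/2,1)$, with $\gamma=1/(2M+2)$, that contains none of the squared distances from the origin to these lines. Fix a smooth $F_0\ge0$ with compact support in $(0,1)$ and integral $1$. Put
\[
F(u)=F_0\Big(\frac{u-u_0}{\gamma}\Big),\qquad \psi(y)=\int_\R F'(|y|^2+w^2)\,dw.
\]
Then $\psi$ is smooth and supported in the unit disk. Its integral over a line at distance $\rho$ from the origin is
\[
\iint F'(\rho^2+t^2+w^2)\,dt\,dw=-\pi F(\rho^2),
\]
which vanishes for our lines. The distribution $\partial_1\partial_2g$ is a linear combination of the length measures on these lines, so $\int g\,\partial_1\partial_2\psi=0$. On the other hand,
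\[
\int_{y>0}\partial_1\partial_2\psi=\psi(0)=\int_0^\infty F'(u)u^{-1/2}du=\frac12\int_0^\infty F(u)u^{-3/2}du\ge\frac\gamma2.
\]
Finally, $|\partial_1\partial_2\psi|=\big|4y_1y_2\int F'''(|y|^2+w^2)\,dw\big|\le C\gamma^{-3}$ with $C$ absolute. The $L^1$ error is therefore at least $\gamma^4/(2C)$.
\end{proof}

\section{Multi-category classification of deep learning}

Leaf values are arbitrary real numbers, so they can name any number of categories. A forest with one tree per category, as in \cite{H}, is also covered: if the $i$th tree has leaf values $0$ and $2^i$, the sum records the answers of all the trees.

We cut a tree into pages, as is done for trees in external memory \cite{DIL}, and evaluate only the page that the input needs.

\begin{thm}\label{t:forest}
Let a forest on $\R^n$ consist of $t$ oblique trees of height at most $h$, with $m\ge1$ splits in total. For every integer $k\ge n$, it is realized by $\NN(L,172k)$ with
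\[
L=\frac{4nm}{k^2}+4t\left(1+\frac hk+\frac{2\log m}{\log(2+k/h)}\right).
\]
\end{thm}

\begin{proof}
First let $t=1$.

\emph{Clusters.} The \emph{weight} of a split is the number of splits in its subtree, itself included. The $k$ heaviest splits, or all of them if there are fewer, form the first \emph{cluster}. It contains the ancestors of its members. Repeat the construction in each subtree that hangs from the cluster and contains a split. This partitions the splits into clusters, arranged in $\Lambda$ generations.

Suppose a cluster has root weight $M$, and a subtree of weight $M'\ge1$ hangs from it. The cluster then has $k$ splits, each of weight at least $M'$. The weights at any one depth add up to at most $M$, so $M'\le Mh/k$. Thus $\Lambda-1\le\log m/\log(k/h)$ when $k\ge2h$.

If $M'>M/2$, the subtree of every split in the cluster meets the hanging subtree, so all $k$ splits are its ancestors. This happens at most $h/k$ times along a path, and every other change of cluster at least halves the weight. Thus always $\Lambda-1\le h/k+\log_2m$.

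For $k\ge2h$ use the first bound and $(k/h)^2\ge2+k/h$. For $k<2h$ use the second bound and $2+k/h<4$. In both cases
\begin{equation}\label{e:gen}
\Lambda\le1+\frac hk+\frac{2\log m}{\log(2+k/h)}.
\end{equation}

\emph{Pages and batches.} In each generation, collect clusters into \emph{pages}, closing a page as soon as it has at least $k$ splits. A page has fewer than $2k$ splits and at most $k$ clusters. Group the pages of each generation into \emph{batches} of $S=\lceil k/n\rceil$ pages, the last batch possibly being smaller. A generation with $m'$ splits has at most $m'/k+1$ pages, hence at most $m'/(kS)+1$ batches. In total there are at most $nm/k^2+\Lambda$ batches.

\emph{The program.} Number the clusters $1,2,\dots$, starting at the root, so that each page is an interval of numbers. The program keeps a state $z$, initially $1$. The state of the root of a cluster is the number of that cluster. The state of a leaf with value $v$ is $v-v_{\max}\le0$, where $v_{\max}$ is the largest leaf value. Let $E_c(x)$ be the state of the node at which $x$ leaves cluster $c$ when started at its root. For page $s$, consisting of the numbers $a_s,\dots,b_s$, put
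\[
F_s(x,z)=\sum_{c=a_s}^{b_s}\big[c-\tfrac12<z<c+\tfrac12\big]\,\big(E_c(x)-c\big).
\]
This is a forest on $\R^{n+1}$ with at most $4k$ splits.

Process the batches generation by generation. For each batch, one round computes $e_s=[z>a_s-1]-[z>b_s]$ for its pages. Three more rounds, given by Lemma \ref{l:select}, replace $z$ by $z+\sum_se_sF_s(x,z)$. This advances the state if its cluster belongs to the batch, and leaves it unchanged otherwise. At the end, $z+v_{\max}$ is the value of the tree.

For $t>1$, process the trees in succession and keep a running sum. Trees without splits contribute a constant. Every round copies $x$, $z$ and this sum. Since $S\le2k/n$, the size is at most
\[
(n+2)S+32k+2+(n+2)\le43k.
\]
By \eqref{e:gen} there are at most $L$ rounds. On a compact set avoiding the walls, the first arguments of the gates are bounded, and the positive arguments of the steps are bounded away from zero. Apply Lemma \ref{l:ops}.
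\end{proof}

\begin{thm}\label{t:tree}
Let $m\ge n$ and $0<\varepsilon<1/2$.
\begin{enumerate}
\item[(a)] Every oblique tree with $m$ splits and height at most $m^{1/2-\varepsilon}$ is realized by
\[
\NN\big(12+8/\varepsilon,\ 172\lceil\sqrt{nm}\,\rceil\big).
\]
For each integer $k\ge n$ it is also realized by $\NN(C\varepsilon^{-1}\lceil nm/k^2\rceil,172k)$, with $C$ absolute.
\item[(b)] If $\NN(L,W)$ realizes or approximates every two-category tree with $m$ splits and height $\lceil\log_2(m+1)\rceil$, then $W\ge\sqrt{nm/(6L)}$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) For $k=\lceil\sqrt{nm}\,\rceil$ we have $k/h\ge m^\varepsilon$, and Theorem \ref{t:forest} gives $L\le4+4(2+2/\varepsilon)$. Now take any $k\ge n$. If $k\ge m^{(1-\varepsilon)/2}$, then $k/h\ge m^{\varepsilon/2}$, and the right side of \eqref{e:gen} is at most $2+4/\varepsilon$. Otherwise $h/k\le\sqrt m/k\le m/k^2$ and $\log m\le m^\varepsilon/\varepsilon\le m/(\varepsilon k^2)$. In both cases the claimed depth follows.

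(b) Write $x=(x_1,x')$. Choose affinely independent points $y_1,\dots,y_n\in(0,1)^{n-1}$ and disjoint intervals $J_1<\dots<J_m$ in $(0,1)$. On each line $x'=y_r$ place $N+1$ points in each $J_i$. There are affine functions $g_i(x')$ that put each value $g_i(y_r)$ in any prescribed one of the $N$ gaps between these points.

Form a balanced search tree on the splits $x_1-g_i(x')$, $1\le i\le m$, and label its leaves alternately $0$ and $1$. On each of the $n$ lines, the label changes exactly at the values $g_i(y_r)$. So we get $N^{nm}$ distinct labelings of $nm(N+1)$ points. Lemma \ref{l:count} and \eqref{e:P} give $nW+3LW^2\ge nm$. Hence $W\ge\sqrt{nm/(6L)}$ or $W\ge m/2\ge\sqrt{nm}/2$, and the second alternative implies the first.
\end{proof}

The next theorem has no assumption on the height. We need the cutting lemma (\cite{CF}; \cite[Theorem 6.5.3]{M}). It states that, given $m$ distinct hyperplanes and $1<r\le m$, the space $\R^n$ can be covered by $O_n(r^n)$ cells with disjoint interiors, each an intersection of at most $n+1$ closed half-spaces, such that each interior meets at most $m/r$ of the hyperplanes.

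\begin{thm}\label{t:tall}
\leavevmode
\begin{enumerate}
\item[(a)] Every axis-parallel tree with $m\ge n$ splits is realized by $\NN(5,80\lceil\sqrt{nm}\,\rceil)$.
\item[(b)] Every oblique forest with $m\ge2$ splits is realized by six hidden layers of width $O_n(m^{n/(n+1)})$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Put $k=\lceil\sqrt{nm}\,\rceil$. Repeatedly cut off a minimal subtree with at least $k$ remaining splits, and let any splits left over form a last piece. We obtain $S\le m/k+1$ pieces with fewer than $2k$ splits each, and $nS\le2k$. Regard piece $s$ as a tree $F_s$, with value $0$ where another piece hangs from it.

Whether $x$ reaches the root of a piece depends on at most $2n$ inequalities, so it is decided by $2n$ steps and one gate. Let $e_s$ be this indicator minus the indicators of the pieces hanging directly from piece $s$. Exactly one $e_s$ is $1$, the others are $0$, and the tree equals $\sum_se_sF_s(x)$. These two rounds, which also copy $x$, and the three rounds of Lemma \ref{l:select} have size at most $20k$. Apply Lemma \ref{l:ops}.

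(b) Let $F$ be the forest and $K$ a compact set avoiding its walls. A small perturbation makes the $m$ walls distinct without changing any sign on $K$. Apply the cutting lemma with $r=m^{1/(n+1)}$. On the interior of cell $s$, delete each split whose wall misses that interior, together with its unused branch. This leaves a forest $F_s$ with at most $m^{n/(n+1)}$ splits that equals $F$ there. Write the cell as $\{y:\lambda_{s,u}(y)\ge0\text{ for all }u\}$, where the affine functions $\lambda_{s,u}$ have unit gradients. Let $\Gamma$ be the union of all their zero sets.

Choose vectors $\tau_0,\dots,\tau_n$ so small that adding them to points of $K$ changes the sign of no split. For generic choices, no $x$ has all the points $x+\tau_i$ in $\Gamma$. Indeed, any $n+1$ hyperplanes $w_i\cdot y=b_i$ satisfy a nontrivial relation $\sum_i\mu_iw_i=0$. If $x+\tau_i$ lies on the $i$th one for all $i$, then $\sum_i\mu_i(w_i\cdot\tau_i-b_i)=0$, a nontrivial equation for the $\tau_i$. By compactness there is $\eta>0$ such that, for each $x\in K$, some $x+\tau_i$ has distance at least $2\eta$ from $\Gamma$.

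Two hidden layers compute
\[
e_s(y)=\sigma\Big(1-\sum_u\sigma\big(1-\lambda_{s,u}(y)/\eta\big)\Big),\qquad
\chi(y)=\sum_s\sigma\Big(1-\sum_u\sigma\big(2-\lambda_{s,u}(y)/\eta\big)\Big).
\]
We have $\chi\ge1$ at distance at least $2\eta$ from $\Gamma$. If $\chi(y)>0$, then for some $s$ all $\lambda_{s,u}(y)$ exceed $\eta$, so $e_s(y)=1$ and the other entries of $e(y)$ vanish. By Lemmas \ref{l:select} and \ref{l:ops}, three more layers give $g$ with $g(x+\tau_i)=F(x)$ whenever $x\in K$ and $\chi(x+\tau_i)>0$. Run the $n+1$ translates side by side, copying $\chi$ forward, and apply Lemma \ref{l:merge} with $\varepsilon=0$. There are $O_n(m^{n/(n+1)})$ cells, which gives the stated width.
\end{proof}

\begin{rmk}
For the trees of Theorem \ref{t:tree}(a), the $2nm$ units of \cite{H} are replaced by $O(\sqrt{nm}/\varepsilon)$ units, and the depth no longer grows with the height. By part (b), the relation $W^2L\asymp nm$ is optimal. We do not know whether the exponent in Theorem \ref{t:tall}(b) is optimal for $n\ge2$.
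\end{rmk}

\section{Function approximations of deep learning}

Throughout this section $C_n=24n(12n)^n$. Lemma \ref{l:three} treats three hidden layers and Lemma \ref{l:two} treats two. Theorem \ref{t:main} then covers every depth.

\begin{lem}\label{l:three}
Let $f$ be an $m$-box function on $\R^n$. For each $\eta\in(0,1]$ there is $\phi_\eta\in\NN(3,C_n\sqrt m)$ that equals $f$ at all points whose distance from the walls is at least $\eta$. The functions $\phi_\eta$ are bounded on $\R^n$, uniformly in $\eta$.
\end{lem}

\begin{proof}
Put $B=\lceil(2^nm)^{1/(4n)}\rceil\ge2$ and $q=B^{2n}$, so that $\sqrt{2^nm}\le q\le4^n\sqrt{2^nm}$. Away from its endpoints $a\le b$, the indicator of an interval is $[t>a]-[t>b]$. Expanding the products, and repeating a term with coefficient zero as often as needed, we have off the walls
\[
f(x)=\sum_{i=1}^{q^2}v_i\,[x>p_i].
\]

For each $j$, sort the indices $i$ by $p_{ij}$, breaking ties arbitrarily. Cut the list into $q$ consecutive groups of $q$ indices, numbered $0,\dots,q-1$. Let $u_{ij}$ be the number of the group containing $i$, and let $c_{j,r}$ be the least $p_{ij}$ in group $r$. Put
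\[
s_j=\#\{r:1\le r<q,\ x_j>c_{j,r}\}.
\]
If $s_j>u_{ij}$, then $x_j>c_{j,s_j}\ge p_{ij}$. If $s_j<u_{ij}$, then $x_j\le c_{j,u_{ij}}\le p_{ij}$. Therefore
\[
[x_j>p_{ij}]-[s_j>u_{ij}]=[s_j=u_{ij}]\,[x_j>p_{ij}].
\]
Exchanging the factors of $[x>p_i]$ for those of $[s>u_i]$ one at a time gives
\begin{equation}\label{e:split}
f(x)=\sum_iv_i\,[s>u_i]+\sum_{j=1}^n\ \sum_{i:\,u_{ij}=s_j}v_i\prod_{l<j}[s_l>u_{il}]\prod_{l\ge j}[x_l>p_{il}].
\end{equation}

Round 1 decodes $s_1,\dots,s_n$ and copies $x$, using $nq$ operations. Lemma \ref{l:grid} computes the first sum of \eqref{e:split} in rounds 2 and 3.

The double sum has exactly $nq$ terms. Fix $j$ and $r\le q$, and let $i$ be the $r$th index in group $s_j$ of the $j$th list. Then $v_i$, $u_{il}$ and $p_{il}$ are functions of $s_j$, so they are available by Note \ref{n:decode}. Round 2 copies $v_i$ and performs the $n$ comparisons in this term. Round 3 applies one gate to $v_i$ and the number of failed comparisons.

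The size is at most $n(n+1)q+2(2n)^{n+1}q\le3(2n)^{n+1}q$. Lemma \ref{l:ops} gives a network of width at most
\[
12(2n)^{n+1}q\le24n(8\sqrt2\,n)^n\sqrt m\le C_n\sqrt m.
\]
Each step of the program has as argument an integer or a signed distance to a wall, and the first arguments of the gates take finitely many values. So the network is exact at the stated points. At every point, its output is a sum of gates whose first arguments are affine functions of steps, with coefficients independent of $\eta$. The uniform bound follows from the last sentence of Lemma \ref{l:ops}.
\end{proof}

For the lower bound we find a region on which the first hidden layer is affine, and apply there a bound for one hidden layer. Safran, Reichman and Valiant \cite{SRV} used this strategy for the maximum function.

\begin{lem}\label{l:two}
Let $n\ge2$ and $m\ge1$. There is a union of $m$ disjoint boxes in $[0,1]^n$ whose indicator $f$ has the following property. Every network $\phi$ with two hidden layers, with fewer than $nm$ units in the first and $M\ge1$ units in the second, satisfies
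\[
\|f-\phi\|_{L^1([0,1]^n)}\ge c_n\,m^{-n-12}M^{-4},
\]
where $c_n>0$ depends only on $n$.
\end{lem}

\begin{proof}
\emph{The boxes.} Let the $i$th box be $\prod_j[a_{ij},b_{ij}]$, with independent uniform endpoints
\begin{equation}\label{e:ranges}
a_{ij}\in\Big[\frac{i-0.9}m,\frac{i-0.7}m\Big],\qquad b_{ij}\in\Big[\frac{i-0.3}m,\frac{i-0.1}m\Big].
\end{equation}
All sides have length at least $0.4/m$, and different endpoints in the same coordinate are at least $0.2/m$ apart.

Project the boxes to a coordinate plane, and take three of the $4m$ corners, not all from one box. One of them comes from a box to which the other two do not belong. Given those two, it is uniform in a square of side $0.2/m$, so it lies within distance $d$ of the line through them with probability at most $15dm$. There are at most $6n^2m^3$ triples over all coordinate planes. For $d=1/(100n^2m^4)$ we can therefore fix boxes for which none of these events occurs. Then any three corners in a coordinate plane, including three from one box, span a triangle of area at least
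\[
\alpha=10^{-3}n^{-2}m^{-5}.
\]

\emph{A ridge missed by the first layer.} A \emph{ridge of type $\{j,l\}$} is a face of a box obtained by fixing $x_j$ and $x_l$ at endpoints, where $j\ne l$. There are $2n(n-1)m$ ridges. Put $\theta=\alpha/(100nm)$. Call a hyperplane $w\cdot x=b$, with $|w|=1$, \emph{close} to a ridge if $|w\cdot x-b|\le\theta$ on the whole ridge. We claim that a hyperplane is close to at most $2(n-1)$ ridges.

If it is close to a ridge, then $|w_r|\le5m\theta$ for every $r$ outside the type of that ridge. Obtain $w'$ from $w$ by setting to zero all entries of modulus at most $5m\theta$. Then $|w'|\ge1/2$, and the support of $w'$ is contained in the type of every close ridge. On all close ridges $|w'\cdot x-b|\le6nm\theta$. So they lie in a slab normal to $w'$ of width at most $24nm\theta<\alpha/4$.

If the support is $\{j\}$, all close ridges have the same endpoint in coordinate $j$. They then lie in one facet of one box, which contains $2(n-1)$ ridges. If the support is $\{j,l\}$, they project to distinct corners in a strip of width less than $\alpha/4$ in the unit square. Three such corners would span an area less than $\alpha$, so there are at most two. This proves the claim.

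The first layer bends along fewer than $nm$ hyperplanes. Hence some ridge $E$, of type $\{j,l\}$ say, is close to none of them.

\emph{The error near this ridge.} Put $\rho=\theta/(8n^2m)$. For one of the hyperplanes, consider the set of $z\in E$ with $|w\cdot z-b|\le\rho$. If it is nonempty, then $w\cdot z$ varies by more than $\theta/2$ on $E$, and so by more than $\theta/(2n)$ along some edge direction of $E$. Integrating in that direction shows that the set has relative measure at most $4n\rho/\theta=1/(2nm)$. For $n=2$ the ridge is a point and the set is empty.

Thus at least half of $E$ consists of points $z$ farther than $\rho$ from all the hyperplanes. Take the disk of radius $\rho$ centered at such a point and parallel to the $(j,l)$-plane. On it the first layer is affine, so $\phi$ is a network with one hidden layer of $M$ units, while $f$ is the indicator of a quadrant. The disk lies in the unit cube because $\rho<0.1/m$. Lemma \ref{l:corner} and Fubini's theorem give
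\[
\|f-\phi\|_{L^1}\ge\tfrac12(0.4/m)^{n-2}\rho^2cM^{-4}.
\]
Since $\rho$ is $m^{-7}$ times a constant depending only on $n$, the lemma follows.
\end{proof}

\begin{thm}\label{t:main}
Let $n\ge2$, $m\ge1$ and $1\le p<\infty$. Let $W_L(m)$ be the least integer $W$ such that every $m$-box function lies in the closure of $\NN(L,W)$ in $L^p([0,1]^n)$. Then
\[
W_1(m)=\infty,\qquad nm\le W_2(m)\le2nm,
\]
and, for every $L\ge3$,
\[
\Big\lceil\sqrt{\frac m{3L}}\,\Big\rceil\le W_L(m)\le3C_n\Big\lceil\sqrt{\frac mL}\,\Big\rceil .
\]
Moreover, if networks with $U$ ReLUs, of any depth and with any skip connections, approximate all $m$-box functions, then $U\ge\sqrt{2nm}-n-1$.
\end{thm}

\begin{proof}
Convergence in $L^p$ implies convergence in $L^1$, so the lower bounds need only be proved for $p=1$.

\emph{One and two hidden layers.} Apply Lemma \ref{l:corner} on small disks along a ridge of one box in the open cube. This gives a positive lower bound on the error at each fixed width, so $W_1(m)=\infty$. Lemma \ref{l:two} gives $W_2(m)\ge nm$. As $\lambda\to\infty$,
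\[
\sigma\Big(1-\lambda\sum_j\big(\sigma(a_j-x_j)+\sigma(x_j-b_j)\big)\Big)
\]
converges boundedly to the indicator of $\prod_j[a_j,b_j]$. This standard construction gives $W_2(m)\le2nm$.

\emph{The upper bound for $L\ge3$.} Divide the boxes into $\lfloor L/3\rfloor\ge L/5$ groups of at most $5\lceil\sqrt{m/L}\,\rceil^2$ boxes each. Place the networks of Lemma \ref{l:three} for these groups one after another. As in \cite{DDFHP}, extra units carry $x$ and the running sum; $2n+2$ per layer are enough. The width is at most $3C_n\lceil\sqrt{m/L}\,\rceil$. As $\eta\to0$ the output converges boundedly off the walls, hence in $L^p$.

\emph{The remaining lower bounds.} Consider all unions of boxes with endpoints as in \eqref{e:ranges}. Through the point with all coordinates $(i-\frac12)/m$ draw the $n$ lines parallel to the axes. On the $j$th line place $N+1$ points in the range of $a_{ij}$ and $N+1$ in the range of $b_{ij}$. Choosing a gap for every endpoint gives $N^{2nm}$ distinct labelings of $2nm(N+1)$ points. So Lemma \ref{l:count} gives $P\ge2nm$.

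By \eqref{e:P}, either $W\ge m$ or $3LW^2\ge nm$. In both cases $W\ge\sqrt{m/(3L)}$. Finally, all networks with $U$ units fit into the single architecture with all forward connections, which has at most $(U+n+1)^2$ parameters.
\end{proof}

\begin{rmk}
Lemma 4 of \cite{H} concerns disjoint hyperrectangles, whereas the upper bounds here allow arbitrary overlaps. They therefore depend only on the number of Haar terms, or on the total number of leaves of an axis-parallel forest. The scales, the number of trees and their heights play no role.
\end{rmk}

\begin{rmk}
For $n=2$, the function in Lemma \ref{l:two} is an axis-parallel tree with $5m-1$ splits and logarithmic height. Restricting to planar slices gives the same bound for this tree in higher dimensions. So, when the values of a tree are to be approximated by ReLUs with an affine output, the linear size in \cite{Se,BSW,KA} cannot be avoided with two hidden layers.
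\end{rmk}

We turn to general functions. Let $E_m(f)_p$ be the distance in $L^p([0,1]^n)$ from $f$ to the set of $m$-box functions. For the uniform norm we use shifted copies of a network to repair its errors near the walls, an idea from \cite{LSYZ}. That repair costs $2n$ layers there, and one layer here.

\begin{thm}\label{t:cont}
Let $n,m\ge1$.
\begin{enumerate}
\item[(a)] If $f\in L^p([0,1]^n)$, $1\le p<\infty$ and $L\ge3$, then the $L^p$ distance from $f$ to $\NN(L,3C_n\lceil\sqrt{m/L}\,\rceil)$ is at most $E_m(f)_p$.
\item[(b)] If $f$ is continuous on $[0,1]^n$, then the uniform distance from $f$ to $\NN(4,2(n+1)C_n\sqrt m)$ is at most $E_m(f)_\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) follows from the upper bound in Theorem \ref{t:main}, whose proof also applies to $n=1$.

For (b), let $g$ be an $m$-box function with $|f-g|\le\varepsilon$ almost everywhere on the cube. Discard the boxes that meet the cube in a null set; if none remain, the zero network will do. In the other boxes, move every endpoint $\le0$ to $-1$ and every endpoint $\ge1$ to $2$. Extend $f$ to $\R^n$ by composing it with the nearest-point map onto the cube. By continuity, $|f-g|\le\varepsilon$ at every point of $(-1,2)^n$ off the walls.

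Let $Z_j$ be the set of positions of the walls in coordinate $j$, so that $|Z_j|\le2m$. Choose $\eta$ with $(5n+4)\eta$ smaller than $1$ and than every gap in every $Z_j$. For $x$ in the cube put $x^{(i)}=x+5i\eta(1,\dots,1)$, $0\le i\le n$. For each $j$, at most one $i$ has $\operatorname{dist}(x^{(i)}_j,Z_j)<2\eta$. Hence some $x^{(i)}$ has distance at least $2\eta$ from all the walls.

We next detect the walls with few units. Put $r=\lceil\sqrt{2m}\,\rceil$, and cut $Z_j$ into at most $r$ runs of at most $r$ consecutive points, with first points $c_1<c_2<\cdots$. A first hidden layer copies $t$ and decodes its run by steps at $c_2,c_3,\dots$, built as in Lemma \ref{l:ops}. By Note \ref{n:decode} it provides functions $\zeta_1(t),\dots,\zeta_r(t)$ that list the points of this run, possibly with repetitions, whenever $t$ is at distance at least $\eta$ from all $c_s$. The tent
\[
A(t)=\sigma(2-|t|/\eta)=\sigma(t/\eta+2)-2\sigma(t/\eta)+\sigma(t/\eta-2)
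\]
takes three units. So a second hidden layer gives
\[
\beta_j(t)=\sum_sA(t-c_s)+\sum_{u=1}^rA\big(t-\zeta_u(t)\big)\ge0.
\]
If $\operatorname{dist}(t,Z_j)\ge2\eta$, then $\beta_j(t)=0$. If $\operatorname{dist}(t,Z_j)<\eta$, then $\beta_j(t)\ge1$: the first sum shows this when the nearby point is some $c_s$, and the second sum shows it otherwise.

A third layer gives $\chi(y)=\sigma(1-\sum_j\beta_j(y_j))$. This function is $1$ at distance at least $2\eta$ from the walls, and $0$ at distance less than $\eta$. Its network has width at most $6nr\le C_n\sqrt m$.

Let $\phi_\eta$ be the network of Lemma \ref{l:three} for $g$, and let $\omega$ be the modulus of continuity of $f$. Whenever $\chi(x^{(i)})>0$,
\[
|\phi_\eta(x^{(i)})-f(x)|=|g(x^{(i)})-f(x)|\le\varepsilon+\omega(5n^{3/2}\eta).
\]
Lemma \ref{l:merge} merges the $n+1$ translates in a fourth layer with the same error bound. Let $\eta\to0$, and take the infimum over $g$.
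\end{proof}

\begin{rmk}
We have $E_m(f)_\infty\to0$ for continuous $f$. By rescaling and Tietze's theorem, part (b) therefore gives uniform approximation on every compact set. Its main content is the rate: for large $W$, four hidden layers of width $W$ do as well on each individual function as the best Haar expansion with $c'_nW^2$ freely chosen terms, where $c_n'>0$ depends only on $n$.
\end{rmk}

\begin{rmk}
For example, let $f(x)=\mu([0,x_1]\times\dots\times[0,x_n])$ for a Borel probability measure $\mu$ on the cube. For every $m\ge2$ there are $m$ points whose empirical distribution function is uniformly within $O_n(m^{-1}(\log m)^{n-1/2})$ of $f$ \cite{ABN}. So three hidden layers of width $W$ achieve the $L^p$ error $O_n(W^{-2}(\log W)^{n-1/2})$ for $p<\infty$, and four achieve it uniformly if $f$ is continuous. On H\"older balls, where uniform grids are already adequate, we do not improve the rates of \cite{SYZ2,N}.
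\end{rmk}

\section{Generalizations to sigmoid-unit deep learning}

Let $\varrho(t)=1/(1+e^{-t})$. As observed in \cite{H}, its central part can transmit a number and its tails can suppress one. This is enough for all three operations.

\begin{cl}
Theorems \ref{t:forest}, \ref{t:tree}(a) and \ref{t:tall}(a), and the first assertion of Lemma \ref{l:three}, hold for sigmoid units with the same depth and width, if equality is replaced by arbitrarily small uniform error on a given compact set avoiding the walls.
\end{cl}

\begin{proof}
Each of these networks comes from a program which, on the compact set, satisfies the conditions of Lemma \ref{l:ops} for some $\eta$ and $V$. As $\xi\to0^+$,
\[
\frac4\xi\Big(\varrho(\xi t)-\frac12\Big)\to t,\qquad
\varrho\Big(\frac{t-\eta/2}{\xi}\Big)\to[t>0],\qquad
\frac4\xi\Big(\varrho\Big(\xi v+\frac y\xi\Big)-\varrho\Big(\frac y\xi\Big)\Big)\to v\,[y=0].
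\]
The limits are uniform, respectively, for bounded $t$, for $t\notin(0,\eta)$, and for $|v|\le V$ and integer $y$.

Replace the rounds one at a time, from the last to the first. When a round is reached, the later rounds have already become a fixed continuous function. That function is uniformly continuous near the bounded set of exact results of the current round. So a small enough $\xi$ for this round adds as little error as we wish.
\end{proof}

\section{Summary}

For combinations of $m$ boxes in fixed dimension, which include Haar expansions and axis-parallel forests, we have determined the order of the least width at every depth. The third hidden layer lowers it from $m$ to $\sqrt m$, and further layers do not lower the order of the total number of units. For oblique trees of height at most $m^{1/2-\varepsilon}$, the optimal relation is $W^2L\asymp nm$, with constants independent of the dimension.

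Two questions remain open. We do not know whether the factor $C_n$ for general box functions can be made polynomial in $n$, as it can for a single axis-parallel tree with five hidden layers. For unrestricted oblique forests at bounded depth, our bounds leave the width between the orders $m^{1/2}$ and $m^{n/(n+1)}$.

\begin{thebibliography}{99}
\bibitem{H} C. Huang, Interpretations of deep learning by forests and Haar wavelets, arXiv:1906.06706 (2019).
\bibitem{Se} I. K. Sethi, Entropy nets: from decision trees to neural networks, Proc. IEEE 78 (1990).
\bibitem{BSW} G. Biau, E. Scornet, J. Welbl, Neural random forests, Sankhy\=a A 81 (2019).
\bibitem{KA} S. Kumano, T. Akutsu, Comparison of the representational power of random forests, binary decision diagrams, and neural networks, Neural Comput. 34 (2022).
\bibitem{CLM} C. K. Chui, X. Li, H. N. Mhaskar, Neural networks for localized approximation, Math. Comp. 63 (1994).
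\bibitem{Ku} A. Kumar, A gap between decision trees and neural networks, arXiv:2601.03919 (2026).
\bibitem{KCB} S. Khalife, H. Cheng, A. Basu, Neural networks with linear threshold activations: structure and algorithms, Math. Program. (2024).
\bibitem{HX} J. Hu, S. Xu, Exact neural representation of piecewise polynomials: optimal depth and function spaces, arXiv:2612.12557 (2026).
\bibitem{YSJ} C. Yun, S. Sra, A. Jadbabaie, Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity, NeurIPS (2019).
\bibitem{DDFHP} I. Daubechies, R. DeVore, S. Foucart, B. Hanin, G. Petrova, Nonlinear approximation and (deep) ReLU networks, Constr. Approx. 55 (2022).
\bibitem{SYZ1} Z. Shen, H. Yang, S. Zhang, Nonlinear approximation via compositions, Neural Netw. 119 (2019).
\bibitem{SYZ2} Z. Shen, H. Yang, S. Zhang, Optimal approximation rate of ReLU networks in terms of width and depth, J. Math. Pures Appl. 157 (2022).
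\bibitem{Y} Y. Yang, On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks, arXiv:2409.00901 (2024).
\bibitem{N} T. Nagler, Optimal approximation of smooth functions by ReLU neural networks, arXiv:2610.22693 (2026).
\bibitem{TV} R. E. Tarjan, U. Vishkin, An efficient parallel biconnectivity algorithm, SIAM J. Comput. 14 (1985).
\bibitem{BM} J. L. Bentley, H. A. Maurer, Efficient worst-case data structures for range searching, Acta Inform. 13 (1980).
\bibitem{CW} J. L. Carter, M. N. Wegman, Universal classes of hash functions, J. Comput. System Sci. 18 (1979).
\bibitem{GJ} P. W. Goldberg, M. R. Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, Mach. Learn. 18 (1995).
\bibitem{W} H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. 133 (1968).
\bibitem{OWSS} G. Ongie, R. Willett, D. Soudry, N. Srebro, A function space view of bounded norm infinite width ReLU nets: the multivariate case, ICLR (2020).
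\bibitem{DIL} E. D. Demaine, J. Iacono, S. Langerman, Worst-case optimal tree layout in external memory, Algorithmica 72 (2015).
\bibitem{CF} B. Chazelle, J. Friedman, A deterministic view of random sampling and its use in geometry, Combinatorica 10 (1990).
\bibitem{M} J. Matou\v sek, Lectures on Discrete Geometry, Springer (2002).
\bibitem{SRV} I. Safran, D. Reichman, P. Valiant, How many neurons does it take to approximate the maximum?, SODA (2024); arXiv:2307.09212.
\bibitem{LSYZ} J. Lu, Z. Shen, H. Yang, S. Zhang, Deep network approximation for smooth functions, SIAM J. Math. Anal. 53 (2021).
\bibitem{ABN} C. Aistleitner, D. Bilyk, A. Nikolov, Tusn\'ady's problem, the transference principle, and non-uniform QMC sampling, in: Monte Carlo and Quasi-Monte Carlo Methods 2016, Springer (2018).
\end{thebibliography}

\end{document}
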